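# Every MSO-definable interval data minmax regret problem has an FPTAS on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider graph problems whose feasible solutions are definable in monadic second-order logic. On graphs of bounded treewidth, we show that the interval data minmax regret version of every such problem has a fully polynomial approximation scheme, with running time near-linear in the size of the graph. It also has an exact algorithm whose running time is polynomial in the graph size and the minmax regret. This proves, in a much stronger form, a conjecture of Escoffier, Monnot and Spanjaard. The dependence on the treewidth $k$ is $2^{O(k^3)}$ for perfect matchings and directed shortest paths, but it must be doubly exponential for independent sets under the Exponential Time Hypothesis. For local covering and packing problems in planar graphs, we obtain in polynomial time a solution that is within a factor $1+\varepsilon$ of the optimum in every scenario, up to an additive term of $1+\varepsilon$ times the minmax regret.

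*Key words:* Robust optimization; Interval data; Treewidth; Monadic second-order logic; Approximation scheme; Planar graphs

## 1. Introduction

When the weights of a combinatorial problem are only known to lie in intervals, the minmax regret criterion asks for a solution whose largest possible gap to the optimum is as small as possible. This criterion turns easy problems into hard ones. The minmax regret versions of shortest path (RSP), spanning tree (RST), perfect matching (RPM) and bipartite perfect matching (RBPM) are strongly NP-hard [1,4]. Solving the problem for the midpoints of the intervals gives a 2-approximation [15]. However, RST has no approximation scheme unless P = NP, and RBPM is hard to approximate below $4/3$ under the Unique Games Conjecture [18]. If the standard problem is already NP-hard, then no finite ratio is achievable unless P = NP, and the minmax regret version is often $\Sigma_2^p$-complete [13]. It is therefore natural to ask which restrictions on the graph make these problems tractable.

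Let $G$ be a graph with $n$ vertices and $m$ edges. Let $E$ be its set of *elements*, which are its edges or its vertices according to the problem, and let $X\subseteq 2^E$ be the nonempty family of feasible solutions. Each element has an interval $[l_e,u_e]$ with nonnegative integer bounds. A scenario $s$ picks a weight $w_s(e)$ in each interval, and $opt(s)$ is the optimal value for these weights. The max regret of $x\in X$ is $R(x)=\max_s|w_s(x)-opt(s)|$, and the minmax regret is $R^*=\min_{x\in X}R(x)$. We write $a(x)=\sum_{e\in x}a_e$ for a vector $a$, and $x_e\in\{0,1\}$ for the indicator of $e\in x$. For a minimization problem,

$$R(x)=\max_{y\in X}\big(u(x\setminus y)-l(y\setminus x)\big). \tag{1}$$

For a maximization problem, the max regret is given by (1) applied to the complements of the solutions. We may thus restrict attention to minimization. Running times count arithmetic operations on numbers of polynomial length.

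Positive results for restricted graphs have been obtained one problem at a time. Kasperski and Zieliński proved that RSP is NP-hard and pseudopolynomial in series-parallel graphs [16]. They also gave a scaling framework that yields a fully polynomial approximation scheme (FPTAS) in that case [17]. Escoffier, Monnot and Spanjaard [10] gave pseudopolynomial algorithms for RSP and RBPM when both the treewidth and the degree are bounded, and conjectured that the degree bound can be dropped. Their method dualizes the inner maximization in (1), so it needs a suitable linear program for the standard problem. For standard problems, in contrast, one theorem covers every property expressible in monadic second-order logic (MSO) [3,8].

We prove the counterpart of that theorem for minmax regret. Section 2 gives a dynamic program whose error is proportional to the distance from a reference solution, whatever the size of the weights. Section 3 deduces the main result: on graphs of bounded treewidth, every MSO-definable problem has an FPTAS and an exact algorithm polynomial in $R^*$, both near-linear in $n+m$. Besides the four problems above, this covers Steiner tree, Hamiltonian cycle, dominating set and feedback vertex set, among others. Section 4 studies the dependence on the treewidth $k$. It is $2^{O(k^3)}$ for RPM and directed RSP, and doubly exponential for independent set under the Exponential Time Hypothesis (ETH). Section 5 turns to local covering and packing problems in planar and, more generally, apex-minor-free graphs. There we obtain $(1+\varepsilon,1+\varepsilon)$-robust algorithms in the sense of Ganesh, Maggs and Panigrahi [12].

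## 2. Upper bounded distance to a reference solution

A *tree description* of width $\omega\ge2$ consists of the following data.

- A tree $T$ with $N\ge2$ nodes and max degree at most 3. Each element of $E$ is *held* by exactly one node, and each node holds at most one element.
- For each edge of $T$, a set of at most $\omega$ labels.
- For each node, a list of allowed tuples. A tuple gives a label to each incident edge and a bit to the element held by the node, if there is one.

A set $x\subseteq E$ belongs to the described family if the edges of $T$ can be labeled so that, with the bits $x_e$, every node sees an allowed tuple. A linear function can be optimized over such a family in time $O(\omega^3N)$ by ordinary dynamic programming.

To solve a min-max problem on $T$, one can store with each partial solution the table of the adversary's best replies. Zenklusen does this for matching interdiction [26], and it leads to pseudopolynomial bounds. For an approximation scheme the tables must be rounded, but their entries may be exponentially larger than the regret. We therefore round the *difference* between the table of a partial solution and that of a reference solution. Rounding along a decomposition of logarithmic depth is an idea of Lampis [20], and the clustering below follows Frederickson [11].

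Let $X$ and $Y$ be nonempty families with tree descriptions of width $\omega$, on the same tree and with the elements held by the same nodes. For each $e\in E$, we are given rationals $c_e$ and $d_e\geq 0$, and a rational function $g_e$ on $\{0,1\}^2$ such that $|g_e(1,b)-g_e(0,b)|\le d_e$ for $b=0,1$. Define

$$\Phi(x)=c(x)+\max_{y\in Y}\sum_{e\in E}g_e(x_e,y_e).$$

**Proposition 1** *Given $z\in X$, $D>0$ and $\varepsilon\in(0,1]$, one can compute in time $(\omega/\varepsilon)^{O(\omega^3)}N\log^3N$ a set $x\in X$ such that $\Phi(x)\le\Phi(x^\circ)+\varepsilon D$ for every $x^\circ\in X$ with $d(x^\circ\triangle z)\le D$.*

**Proof.** We (i) merge the nodes of $T$ into larger and larger clusters, (ii) compute a list of partial solutions for each cluster, (iii) bound the error, and (iv) bound the running time.

*Step (i).* Initially each node is a cluster. Throughout, the clusters are subtrees, and contracting them gives a tree of max degree at most 3. Call an edge of the contracted tree *good* if the degrees of its ends sum to at most 5. A round chooses a maximal matching of good edges and merges the matched pairs. This preserves the degree bound.

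Suppose there are $M\ge2$ clusters. At least $M/2$ of them have degree at most 2, so there are at least $M/4$ good edges. A good edge meets at most three other edges, so the matching has at least $M/16$ edges. Hence at most $(15/16)^{h-1}N$ clusters exist when round $h$ starts. We stop when $T$ is the only cluster.

*Step (ii).* Let $C$ be a cluster, with $|C|$ nodes, and let $E_C$ be the set of elements it holds. A *boundary labeling* gives a label to each of the at most three edges leaving $C$. A *partial solution* for $X$ is a pair $(p,x)$, with $p$ a boundary labeling and $x\subseteq E_C$, that extends to a labeling allowed at all nodes of $C$. Partial solutions $(q,y)$ for $Y$ are defined in the same way. Let $Q_C$ be the set of boundary labelings $q$ that occur in them. For $x\subseteq E_C$ and $q\in Q_C$, put

$$d_C(x)=d\big((x\triangle z)\cap E_C\big),\qquad F_C(x,q)=\max_{y}\sum_{e\in E_C}g_e(x_e,y_e),$$

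where $y$ ranges over the sets such that $(q,y)$ is a partial solution for $Y$. When these functions are applied to a subset of $E$, it is first restricted to $E_C$. The assumption on $g_e$ gives

$$|F_C(x,q)-F_C(z,q)|\le d_C(x). \tag{2}$$

The *profile* of $x$ is the vector formed by $d_C(x)$ and the numbers $F_C(x,q)-F_C(z,q)$, $q\in Q_C$. If $C$ is obtained by merging $C'$ and $C''$, then

$$d_C(x)=d_{C'}(x)+d_{C''}(x),\qquad F_C(x,q)=\max_{q',q''}\big(F_{C'}(x,q')+F_{C''}(x,q'')\big). \tag{3}$$

Here the maximum is over the pairs in $Q_{C'}\times Q_{C''}$ that agree on the edge joining $C'$ and $C''$ and induce $q$.

The list of a single node contains all its partial solutions for $X$. Suppose that $C$ is created from $C'$ and $C''$ in round $h$, and set $\delta_h=\varepsilon/(16h^2)$. We combine each entry of the list of $C'$ with each entry of the list of $C''$ that has the same label on the joining edge. We compute the exact profile of each resulting pair $(p,x)$ by (3), and discard the pair if $d_C(x)>4D$.

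The *scale* of $x$ is the least number $\sigma=2^jD/N$, with $j\ge0$ an integer, such that $\sigma\ge d_C(x)$. The *signature* of $(p,x)$ consists of $p$, of $\sigma$, and of the profile with every coordinate rounded down to a multiple of $\delta_h\sigma$. For each signature, we keep one pair minimizing $c(x)$. Kept pairs are stored by pointers to their two parts, along with their exact profiles.

The last cluster $T$ has only the empty boundary labeling, and $\Phi(x)=c(x)+F_T(x,\emptyset)$. We output an entry of its list minimizing $\Phi$.

*Step (iii).* Fix $x^\circ\in X$ with $d(x^\circ\triangle z)\le D$; the set $z$ is one such. Fix a labeling of $T$ witnessing $x^\circ\in X$, and let $p_C^\circ$ be its restriction to the boundary of $C$. Put

$$\mu_C=d_C(x^\circ)+|C|\,D/N,\qquad \eta_h=4(\delta_1+\dots+\delta_h)<\varepsilon/2 .$$

The quantity $\mu_C$ is additive under merging, and $\mu_C\le2D$. We claim that after round $h$, the list of every cluster $C$ contains a pair $(p^\circ_C,x)$ such that:

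- $c(x)\le c(x^\circ\cap E_C)$;
- each coordinate of the profile of $x$ exceeds that of $x^\circ$ by at most $\eta_h\mu_C$.

This holds for $h=0$, and it persists for a cluster that is not merged. Let $C$ be created in round $h$, and let $x'$ be the union of the two entries given by induction. By (3), $x'$ satisfies both properties with $\eta_{h-1}$ in place of $\eta_h$. In particular $d_C(x')\le2\mu_C\le4D$, so $x'$ is not discarded. Its scale satisfies

$$\sigma\le\max\{D/N,\ 2d_C(x')\}\le4\mu_C .$$

The pair kept for this signature has boundary labeling $p_C^\circ$ and cost at most $c(x')$. Its profile differs from that of $x'$ by at most $\delta_h\sigma\le4\delta_h\mu_C$ in each coordinate. This proves the claim. For $C=T$, it gives an entry with $\Phi(x)\le\Phi(x^\circ)+(\varepsilon/2)\cdot2D$.

*Step (iv).* Let $S_h$ bound the length of all lists built up to round $h$. A merger in round $h$ takes time $\omega^{O(1)}S_h^2\log(S_hN)$. The total time is therefore

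$$\omega^{O(1)}N\sum_{h\ge1}(15/16)^hS_h^2\log(S_hN). \tag{4}$$

There are $O(\log N)$ scales, and by (2) every coordinate of a profile of scale $\sigma$ lies in $[-\sigma,\sigma]$. So we can take $S_h=O(\omega^3\log N)\cdot(2/\delta_h+2)^{\omega^3+1}$. Since $\sum_h(15/16)^hh^a=a^{O(a)}$ for $a\ge2$, the stated bound follows. □

The precision $\delta_h$ depends on the round and not on $N$. Late rounds need fine precision, but they contain few mergers. This is why the exponent of $\log N$ does not depend on $\omega$.

## 3. Upper bounded treewidth

A problem is *MSO-definable* if there is a fixed formula $\varphi(Z)$ such that the feasible solutions in $G$ are the sets $Z$ of elements satisfying $\varphi$. The formula may quantify over vertices, edges, sets of vertices and sets of edges. The graph may be directed, in which case its treewidth is that of the underlying undirected graph. Its vertices and edges may carry finitely many marks, for instance to designate a source, a sink or terminals.

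We use the automaton form of Courcelle's theorem [3,8], together with the algorithm of Bodlaender [6]. For fixed $k$, a graph of treewidth at most $k$ can be encoded in linear time as a labeled binary tree of size $O(n+m)$, in which each element is represented by its own node. For each $\varphi$, a finite tree automaton depending only on $\varphi$ and $k$ accepts this tree, with the nodes of $Z$ marked, if and only if $\varphi(Z)$ holds. Using the states of the automaton as labels, we obtain a tree description whose width depends only on $\varphi$ and $k$. The tree itself does not depend on $\varphi$.

**Proposition 2** *For every MSO-definable minimization or maximization problem and every $k$, there is a constant $a$ such that the following holds on graphs of treewidth at most $k$. For every $\varepsilon\in(0,1]$, a solution of max regret at most $(1+\varepsilon)R^*$ can be computed in time*

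$$O\big(\varepsilon^{-a}(n+m)\log^3(n+m)\big).$$

*A solution of max regret $R^*$ can be computed in time $O\big((R^*+1)^a(n+m)\log^3(n+m)\big)$.*

**Proof.** Complementation preserves definability, so we consider a minimization problem. Put $c_e=(l_e+u_e)/2$ and $d_e=(u_e-l_e)/2$. Then (1) becomes

$$R(x)=\max_{y\in X}\big(c(x)-c(y)+d(x\triangle y)\big). \tag{5}$$

Thus $R$ is the function $\Phi$ of Section 2 for $Y=X$ and $g_e(x_e,y_e)=d_e|x_e-y_e|-c_ey_e$.

Compute a solution $z$ minimizing $c$, and then $D=R(z)$. Each is a linear optimization over $X$. Let $x^*$ be a solution of max regret $R^*$. Taking $y=z$ in (5) gives

$$d(x^*\triangle z)\le R^*-\big(c(x^*)-c(z)\big)\le R^*\le D .$$

Moreover, for every $y\in X$,

$$c(z)-c(y)+d(z\triangle y)\le c(x^*)-c(y)+d(x^*\triangle y)+d(x^*\triangle z)\le2R^*.$$

Hence $D\le2R^*$, which is the bound of [15].

If $D=0$, then $z$ is optimal. Otherwise, Proposition 1 with precision $\varepsilon/2$ returns $x\in X$ with $R(x)\le R^*+\varepsilon D/2\le(1+\varepsilon)R^*$. With precision $1/(D+1)$, it returns $x$ with $R(x)<R^*+1$. Since max regrets are integers, this $x$ is optimal, and $D+1\le2R^*+1$ gives the running time. □

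As $R^*\le u(E)$, the exact algorithm is pseudopolynomial, which proves the conjecture of [10]. Its number of operations depends on the weights only through $R^*$. A polynomial exact algorithm cannot be expected, because RSP is NP-hard for treewidth 2 [16]. Note also that the proof applies to any family given by a tree description of bounded width, whether or not it comes from a graph.

## 4. Dependence on the treewidth

Many natural problems have descriptions of width $2^{O(k)}$, for which Proposition 1 gives a bound doubly exponential in $k$. The algorithm only pays for the signatures that actually occur, however. For matchings there are far fewer of them, because the exponentially many entries of a table are governed by $O(k^2)$ real parameters. We need two classical facts, in which $A[J]$ denotes a principal submatrix and the empty determinant is 1.

- (Tucker [23]; see also [22].) If $A$ is a real square matrix and $A[U]$ is nonsingular, then there is a real matrix $A'$ with the same index set such that $\det A'[J]=\det A[U\triangle J]/\det A[U]$ for all $J$.
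- (Warren [25].) For $\nu\ge r$, any $\nu$ real polynomials of degree at most $\Delta$ in $r$ variables take at most $(4\mathrm{e}\Delta\nu/r)^r$ sign vectors in $\{-,+\}^\nu$.

**Proposition 3** *On graphs of treewidth $k\ge1$, RPM (hence RBPM) and directed RSP can be approximated within $1+\varepsilon$, for $\varepsilon\in(0,1]$, in time*

$$2^{O(k^3)}\varepsilon^{-O(k^2)}(n+m)\log^3(n+m).$$

*They can be solved exactly within the same bound with $1/\varepsilon$ replaced by $R^*+1$.*

**Proof.** We run the algorithm of Proposition 2 on RPM. We (i) give a tree description, (ii) express its tables by small determinants, (iii) count the signatures, and (iv) reduce RSP to RPM.

*Step (i).* Compute a tree decomposition of width $k$ in time $2^{O(k^3)}(n+m)$ [6]. By duplicating bags, we make its tree $T$ have max degree at most 3 and $N=O(n+m)$ nodes, with each edge of $G$ held by its own node, whose bag contains both its ends.

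A label of an edge of $T$ specifies a direction of this edge for each vertex $v$ common to its two bags. Thus $\omega=2^{k+1}$. A tuple is allowed at a node $t$ if, for every $v$ in its bag, the following two numbers sum to 1:

- the number of edges of $T$ directed away from $t$ for $v$;
- the number of chosen elements held by $t$ and incident to $v$.

Let $C$ be a cluster. Let $G_C$ be the graph with edge set $E_C$ whose vertex set $V_C$ is the union of the bags of $C$. Let $B$ be the set of vertices common to the two bags of some edge leaving $C$, so that $|B|\le3(k+1)$. For a boundary labeling $q$, let $o_q(v)$ be the number of edges directed out of $C$ for $v$.

The nodes of $C$ whose bags contain $v$ form a subtree, which has one more node than it has edges. Summing the conditions over this subtree shows that a partial solution $(q,y)$ satisfies $\deg_y(v)+o_q(v)=1$ for all $v\in V_C$. Conversely, if these equations hold, we obtain an allowed labeling by directing the subtree of each $v$ towards the unique node that contributes to its equation.

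Consequently, for $q\in Q_C$, the partial solutions $(q,y)$ correspond exactly to the perfect matchings $y$ of $G_C-B_q$, where $B_q=\{v:o_q(v)=1\}\subseteq B$. For $C=T$, this shows that the description is correct.

*Step (ii).* Fix $x\subseteq E_C$. Put $f=\sum_{e\in E_C}g_e(x_e,0)$ and $\beta_e=g_e(x_e,1)-g_e(x_e,0)$. Then $F_C(x,q)-f$ is the maximum $\beta$-weight of a perfect matching of $G_C-B_q$.

Choose algebraically independent reals $\alpha_e$ and a real $\tau>1$. Let $A$ be the Tutte matrix [24] of $G_C$ in which each edge $e=ij$, $i<j$, adds $\alpha_e\tau^{\beta_e}$ to $A_{ij}$ and its opposite to $A_{ji}$. The determinant of $A[V_C\setminus B_q]$ is the square of a Pfaffian. This Pfaffian is a signed sum, over the perfect matchings $y$ of $G_C-B_q$, of the terms $\tau^{\beta(y)}\prod_{e\in y}\alpha_e$. The terms of largest exponent do not cancel, so

$$\lim_{\tau\to\infty}\log_\tau\big(\tau^{2f}\det A[V_C\setminus B_q]\big)=2F_C(x,q)\qquad(q\in Q_C). \tag{6}$$

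Fix $q_0\in Q_C$, independently of $x$, and let $U=V_C\setminus B_{q_0}$. For large $\tau$, the matrix $A[U]$ is nonsingular. Apply Tucker's theorem, and put $M=A'[B]$ and $\lambda=\tau^{2f}\det A[U]$. Since $U\triangle(B_q\triangle B_{q_0})=V_C\setminus B_q$, we get

$$\tau^{2f}\det A[V_C\setminus B_q]=P_q(\lambda,M),\qquad\text{where } P_q(\lambda,M)=\lambda\det M[B_q\triangle B_{q_0}].$$

The polynomials $P_q$ have $|B|^2+1$ variables and degree at most $|B|+1$, and they do not depend on $x$.

*Step (iii).* Let $C$ be created in round $h$, and fix a scale $\sigma$. By (2), the rounded values of the numbers $F_C(x,q)-F_C(z,q)$ are determined by which of the inequalities

$$F_C(x,q)\ge\theta_{q,j},\qquad\text{where }\theta_{q,j}=F_C(z,q)+j\delta_h\sigma,\quad q\in Q_C,\quad j\in\mathbb Z,\ |j|\le1/\delta_h+1,$$

are true.

There are finitely many sets $x$. We can therefore choose $\kappa>0$ smaller than all nonzero values $|F_C(x,q)-\theta_{q,j}|$. We can then choose a single $\tau$ so large that, for all $x$ and $q$, the logarithm in (6) differs from its limit by less than $\kappa$. At the point $(\lambda,M)$ associated with $x$, the polynomial $P_q-\tau^{2\theta_{q,j}-\kappa}$ is positive if $F_C(x,q)\ge\theta_{q,j}$, and negative otherwise.

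We have $2^{O(k)}/\delta_h$ such polynomials, of degree $O(k)$, in $O(k^2)$ variables. By Warren's theorem they take at most $(2^k/\delta_h)^{O(k^2)}$ sign vectors. (This is trivial if there are fewer polynomials than variables.) Accounting for $p$, $\sigma$ and the rounded value of $d_C(x)$, we may take

$$S_h=O(\log N)\cdot(2^kh^2/\varepsilon)^{O(k^2)}$$

in (4). This gives the stated running times. The matrices are used only in the analysis.

*Step (iv).* Consider an instance of RSP with source $v_0$ and sink $v_1$. Delete the loops, the arcs entering $v_0$ and the arcs leaving $v_1$. Create a vertex $v^+$ for each $v\ne v_1$ and a vertex $v^-$ for each $v\ne v_0$. Replace each arc $(v,v')$ by an edge $v^+v'^-$ with the same interval. For each $v\notin\{v_0,v_1\}$, add an edge $v^+v^-$ with interval $[0,0]$. The new graph has treewidth at most $2k+1$.

A perfect matching of it corresponds to a path from $v_0$ to $v_1$ together with disjoint cycles. In every scenario it weighs at least as much as this path. Conversely, each path extends to a perfect matching of the same weight. So $opt(s)$ and $R^*$ are unchanged, and the path contained in a matching has no larger max regret than the matching. □

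No such improvement is possible for all problems. Independent sets have a description of width $2^{k+1}$, in which a label is the trace of the solution on the intersection of two bags. The resulting doubly exponential dependence on $k$ is necessary under ETH, which implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$ [14]. As in Lampis and Mitsou [21], the adversary names a clause in binary.

**Proposition 4** *Unless ETH fails, the minmax regret maximum independent set problem on graphs of treewidth $k$ cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$, even when all interval bounds are $O(n)$. Under the same hypothesis, it has no approximation scheme running in time $(n/\varepsilon)^{2^{o(k)}}$.*

**Proof.** Take a formula with $\nu$ variables whose clauses are distinct and have three literals on distinct variables. List every clause twice, and give the $\mu=O(\nu^3)$ listed clauses distinct codes of $b=O(\log\nu)$ bits. Put $M=\nu+3+3\mu$. The graph has:

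- for each variable, a pair of adjacent vertices, named by its two literals, with interval $[M,M+1]$;
- for each $j\le b$, a pair of adjacent *selectors* $(j,0)$ and $(j,1)$, with interval $[M,M]$;
- for each listed clause $C$ and each literal $\lambda$ of $C$, a vertex $(C,\lambda)$ with interval $[0,1]$. It is adjacent to $\neg\lambda$ and to the $b$ selectors that disagree with the code of $C$.

Deleting the selectors leaves a forest, so the treewidth is at most $2b+1$. The max regret of an independent set $\pi$ is the maximum, over independent sets $\pi'$, of the gain $u(\pi'\setminus\pi)-l(\pi\setminus\pi')$.

Suppose that the formula is satisfiable. Let $\pi$ consist of the true literals of a satisfying assignment and the selectors $(j,0)$. If $\pi'$ misses one of the pairs, its gain is at most $\nu+3\mu-M<0$. Otherwise, its selectors spell a code, and all its vertices $(C,\lambda)$ belong to one listed clause $C$. Each variable contributes at most 1 to the gain, as does each vertex $(C,\lambda)$. For a true literal $\lambda$ of $C$, the variable of $\lambda$ and the vertex $(C,\lambda)$ cannot both contribute. Hence $R(\pi)\le\nu+2$.

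Suppose that the formula is unsatisfiable, and let $\pi$ be any independent set. If $\pi$ misses a pair, its regret is at least $M\ge\nu+3$ when all weights are at their lower bounds. Otherwise, $\pi$ defines an assignment, which falsifies some clause. One of the two copies $C$ of this clause has a code different from the one spelled by $\pi$, so $\pi$ contains no vertex $(C,\lambda)$. Let $\pi'$ consist of the literals outside $\pi$, the selectors spelling the code of $C$, and the three vertices $(C,\lambda)$. This set is independent and has gain $\nu+3$.

Thus the formula is satisfiable if and only if $R^*\le\nu+2$. A scheme with $\varepsilon=1/(\nu+3)$ also decides this, since the max regret of its output can be computed in time $2^{O(k)}n^{O(1)}$. As $k=O(\log\nu)$, either running time would be $2^{o(\nu)}$. □

## 5. Upper bounded local treewidth

In planar graphs, problems such as vertex cover are NP-hard even with degenerate intervals. No multiplicative guarantee on the regret is then possible in general. Following Ganesh, Maggs and Panigrahi [12], a solution of a minimization problem is called *$(\alpha,\beta)$-robust* if its weight is at most $\alpha\,opt(s)+\beta R^*$ in every scenario $s$. Algorithms with constant $\alpha$ and $\beta$ are known for TSP and Steiner tree [12], and for set cover with sets of bounded size [19]. We are not aware of an earlier result in which both constants tend to 1 for a strongly NP-hard standard problem.

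Fix an integer $\rho\ge1$ and an MSO formula $\psi(v,Z)$. The *ball* of a vertex $v$ is the subgraph induced by the vertices at distance at most $\rho$ from $v$. A set of elements *satisfies constraint $v$* if its restriction to this ball satisfies $\psi$ in the ball. It is feasible if it satisfies all constraints.

- In a *local covering problem*, the weight is minimized, and each constraint stays satisfied when elements are added. Examples are vertex cover, dominating set, edge cover and triangle transversal.
- In a *local packing problem*, the weight is maximized, and each constraint stays satisfied when elements are removed. Examples are independent set, matching and induced matching.

An *apex graph* is a graph that becomes planar after deleting one vertex. Planar graphs, and graphs of bounded genus, exclude some apex graph as a minor.

Our algorithm uses the layers of Baker [5]. A single shift does not suffice, because the adversary may concentrate its changes on the layers that are cut. We therefore average the adversary over all shifts and improve a current solution repeatedly. Baker's technique has been iterated in this way for certified algorithms, where there is only one scenario [2,7].

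**Proposition 5** *Fix a local covering or packing problem and an apex graph. There is a function $f$ such that, given $\varepsilon\in(0,1]$ and an instance $\mathcal I$ whose graph excludes this apex graph as a minor, one can compute in time $f(\varepsilon)|\mathcal I|^{O(1)}$ a feasible solution $\pi$ with the following properties.*

*(a) In every scenario $s$,*

$$w_s(\pi)\le(1+\varepsilon)(opt(s)+R^*)\ \ \text{(covering)},\qquad opt(s)\le(1+\varepsilon)(w_s(\pi)+R^*)\ \ \text{(packing)}.$$

*(b) If $u_e\ge(1+\varepsilon)l_e$ for all $e$, then the max regret of $\pi$ for the intervals $[l_e,u_e/(1+\varepsilon)]$ is at most $R^*$, the minmax regret for the original intervals.*

**Proof.** For a packing problem we work with the complements of the solutions. In both cases, then, $R$ is given by (1) and the constraints are preserved by adding elements.

Run a breadth-first search in each component, and group its levels into *layers* of $2\rho$ consecutive levels. Put each edge in the lower of the layers of its ends. Layers are indexed by $\mathbb Z$, and all but finitely many are empty. Each ball lies in two consecutive layers, and we assign its constraint to one such pair of layers.

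Any bounded number of consecutive layers induces a graph of bounded treewidth. Indeed, in each component, contracting the earlier levels and deleting the later ones gives a minor of bounded diameter. Graphs of bounded diameter that exclude a fixed apex minor have bounded treewidth [9].

A *window* $W=[i,j]$ is an interval of layers with $i<j$. Let $E_W$ be its set of elements, and $E_W^\circ$ the set of elements of its interior layers $i+1,\dots,j-1$. Let $Y_W$ be the family of subsets of $E_W$ that satisfy the constraints assigned to pairs of layers inside $W$. Define

$$h_W(x)=\max_{y\in Y_W}\big(u((x\setminus y)\cap E_W^\circ)-l(y\setminus x)\big).$$

This depends only on $x\cap E_W$, and it is nonnegative for feasible $x$. Choose an integer $t$ such that $\gamma=2/(t-1)\le\varepsilon/8$, and put

$$H(x)=\frac1t\sum_{i\in\mathbb Z}h_{[i,i+t]}(x).$$

Each term is a linear optimization over an MSO-definable family in a graph of bounded treewidth. So $H(x)$ can be computed efficiently.

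Let $x^*$ have max regret $R^*$. Let $L$ be the optimal value of the original covering or packing problem for the weights $l$. Put $\Lambda=R^*+L$ for the proof of (a), and $\Lambda=R^*$ for the proof of (b). The algorithm does not depend on this choice. We claim that, for feasible $x$, $y$ and $z$:

(i) if windows $W_1,\dots,W_r\subseteq W$ pairwise share at most one layer, then $\sum_ih_{W_i}(x)\le h_W(x)$ and $\sum_ih_{W_i}(x)\le R(x)$; in particular $H(x)\le R(x)$;

(ii) $u(x\setminus y)\le(1+\gamma)\big(l(y\setminus x)+H(x)\big)$;

(iii) $u(x^*\triangle z)\le(4/\varepsilon)\big(\Lambda+H(z)\big)$;

(iv) from $z$, one can compute a feasible $z'$ with $H(z')\le R^*+\theta\big(\Lambda+H(z)\big)$, where $\theta=\varepsilon/40$.

*Proof of (i).* Let $y_i$ attain $h_{W_i}(x)$, and set

$$y=\Big((x\cap E_W)\setminus\bigcup_iE^\circ_{W_i}\Big)\cup\bigcup_iy_i .$$

On two consecutive layers inside some $W_i$, the set $y$ contains $y_i$. On any other two consecutive layers of $W$, it contains $x$. Hence $y\in Y_W$.

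The interior of $W_i$ meets no other $W_j$, so $y$ agrees with $y_i$ there. Also $y\setminus x\subseteq\bigcup_i(y_i\setminus x)$. This gives the first inequality. The second follows because $h_W=R$ when all nonempty layers are interior to $W$. Finally, applying the second inequality to each residue class of $i$ modulo $t$ gives $H(x)\le R(x)$.

*Proof of (ii).* Use $y\cap E_W$ in each window $W=[i,i+t]$. An element belongs to $t+1$ of these windows and is interior to $t-1$ of them. Thus

$$tH(x)\ge(t-1)\,u(x\setminus y)-(t+1)\,l(y\setminus x),$$

and the claim follows.

*Proof of (iii).* By (1) and (ii),

$$u(x^*\setminus z)\le l(z\setminus x^*)+R^*,\qquad u(z\setminus x^*)\le(1+\gamma)\big(l(x^*\setminus z)+H(z)\big). \tag{7}$$

Consider case (a) for a covering problem. We have $l(x^*)\le L+R^*$. Applying (ii) to $z$ and a solution of $l$-weight $L$ gives $l(z)\le2L+2H(z)$. Then (7) yields $u(x^*\triangle z)\le4L+3R^*+4H(z)$.

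For a packing problem, each of $z\setminus x^*$ and $x^*\setminus z$ is contained in a feasible packing, and so has $l$-weight at most $L$. Then (7) yields $u(x^*\triangle z)\le3L+R^*+2H(z)$.

In case (b), adding the two inequalities of (7) gives

$$u(x^*\triangle z)\le\frac{1+\gamma}{1+\varepsilon}\,u(x^*\triangle z)+(1+\gamma)\big(R^*+H(z)\big).$$

The claim follows since $(1+\varepsilon)(1+\gamma)/(\varepsilon-\gamma)\le4/\varepsilon$.

*Proof of (iv).* Let $K\ge2t+3$ be an integer and let $\eta\in(0,1]$. Both are fixed below. For a shift $a\in\{0,\dots,K-1\}$, call layer $j$ a *cut layer* if $j\equiv a\pmod K$. The *large windows* are the windows $[j,j+K]$ with $j$ a cut layer. A layer is *frozen* if it is at distance at most $t$ from a cut layer. Let $X_a$ be the family of feasible sets that agree with $z$ on the frozen layers.

A window $[i,i+t]$ either lies in a large window or has a cut layer in its interior. In the second case it is entirely frozen. Let $H_a$ be the contribution of the windows of the second kind to $H(z)$. The average of $H_a$ over the shifts is at most $(t/K)H(z)$. Applying (i) in each large window to each residue class modulo $t$, we get

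$$H(x)\le\sum_{W\text{ large}}h_W(x)+H_a\qquad(x\in X_a). \tag{8}$$

Define $\hat x$ to be $z$ on the frozen layers, $x^*\cup z$ on the nonfrozen layers adjacent to a frozen one, and $x^*$ elsewhere. On any two consecutive layers, $\hat x$ contains $z$ or $x^*$. Hence $\hat x\in X_a$. Also $\hat x\triangle z\subseteq x^*\triangle z$.

The set $\hat x\triangle x^*$ is contained in the part of $x^*\triangle z$ that lies within $t+1$ layers of a cut layer. Its $u$-weight is therefore at most $\frac{2t+3}{K}u(x^*\triangle z)$ on average over the shifts. By (i) and (1),

$$\sum_{W\text{ large}}h_W(\hat x)\le R(\hat x)\le R^*+u(\hat x\triangle x^*). \tag{9}$$

Each constraint belongs to one large window, and the layers shared by large windows are frozen. So a member of $X_a$ is obtained by choosing, independently in each large window $W$, a member of $Y_W$ that agrees with $z$ on the frozen layers. This family and $Y_W$ are both MSO-definable in the suitably marked subgraph induced by $W$ and the next layer. They therefore have descriptions of bounded width on a common tree.

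The function $h_W$ has the form $\Phi$ of Section 2, with $c=0$ and $d=u$. We apply Proposition 1 with precision $\eta$, with reference $z\cap E_W$, and with each power of two $D$ between 1 and $2u(E)$. Among the outputs and $z\cap E_W$, we keep the set with smallest $h_W$. Its value is at most

$$h_W(\hat x)+2\eta\,u\big((\hat x\triangle z)\cap E_W\big).$$

Indeed, if the last weight is zero then $z\cap E_W$ achieves this bound, and otherwise some $D$ lies between that weight and twice that weight.

Combining the large windows gives a member of $X_a$. Let $z'$ be the one with smallest $H$ among the $K$ shifts. No element of $\hat x\triangle z$ lies in two large windows. Averaging (8) and (9) over the shifts therefore gives

$$H(z')\le R^*+\Big(\frac{2t+3}{K}+2\eta\Big)u(x^*\triangle z)+\frac tK\,H(z).$$

By (iii), suitable values of $K$ and $\eta$, depending only on $\varepsilon$, give (iv).

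*End of the proof.* Start from $z=E$, which is feasible and has $H(E)\le u(E)$. Apply (iv) $r$ times, where $r$ is the least integer with $\theta^ru(E)<\theta/t$. Since $R^*\le\Lambda$, the final set $x$ satisfies

$$H(x)<\frac{R^*+\theta\Lambda}{1-\theta}+\frac\theta t\le R^*+4\theta\Lambda+\frac\theta t .$$

If $\Lambda=0$, then $H(x)=0$, because $tH(x)$ is a nonnegative integer. Otherwise $\Lambda\ge1$. In both cases $H(x)\le R^*+\xi\Lambda$, where $\xi=5\theta=\varepsilon/8$. By (ii), every feasible $y$ satisfies

$$u(x\setminus y)\le(1+\xi)\big(l(y\setminus x)+R^*+\xi\Lambda\big). \tag{10}$$

We output $\pi=x$ for a covering problem and $\pi=E\setminus x$ for a packing problem.

In case (b), we have $\Lambda=R^*$ and $(1+\xi)^2\le1+\varepsilon$. So (10) gives $u(x\setminus y)/(1+\varepsilon)-l(y\setminus x)\le R^*$ for all feasible $y$, as required.

In case (a), let $y$ correspond to an optimal solution in scenario $s$, and note that $\Lambda\le R^*+opt(s)$. For a covering problem, adding $w_s(x\cap y)$ to (10) gives $w_s(\pi)\le(1+\xi)^2(opt(s)+R^*)$. For a packing problem, adding the weight of the intersection of the two packings gives

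$$(1-\xi-\xi^2)\,opt(s)\le(1+\xi)^2\big(w_s(\pi)+R^*\big).$$

Since $(1+\xi)^2/(1-\xi-\xi^2)\le1+8\xi$ for $\xi\le1/8$, property (a) follows. □

When all lower bounds $l_e$ are zero, property (b) reads $R(\pi)\le(1+\varepsilon)R^*$, so Proposition 5 is then an approximation scheme in the usual sense. For arbitrary intervals it is not one. It also does not apply to perfect matchings, whose constraints are not monotone. We leave open whether RBPM has a polynomial approximation scheme in planar graphs.
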